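# On the Continuity Needed to Solve Variational-Like Inequalities with Weakly Relaxed η-α Semimonotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorems for weakly relaxed η-α semimonotone mappings assume complete continuity in the first variable. Let $K$ be a weak\* compact convex set in the bidual of a Banach space $E$. For kernels $\eta$ with values in the linear span of $K$, we prove that weak\*-to-weak continuity suffices on $K$ if and only if every weakly null sequence in $E^*$ tends to zero uniformly on $K$. For unrestricted $\eta$, it suffices on all such $K$ if and only if $E^*$ has the Schur property. On every $K$ that fails the first criterion, we construct a bounded, locally Lipschitz, weak\*-to-weak continuous mapping whose variational inequality has no approximate solutions. It can be made Lipschitz when $E$ is superreflexive. We also show that, under complete continuity, the convexity of $\alpha$ can be replaced by weak lower semicontinuity exactly when $K$ is weakly compact.

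## 1. Introduction

Many equilibrium problems in mechanics, optimization, and economics take the form of variational inequalities. Since the work of Hartman and Stampacchia [1], their solvability in infinite dimensions has rested on monotonicity, on compactness, or on a mixture of the two. A semimonotone mapping $A(u,v)$ is such a mixture: it is monotone in $v$ and completely continuous in $u$. Chen [2] studied these mappings on convex subsets of the bidual of an arbitrary Banach space. Fang and Huang [3] passed to variational-like inequalities with relaxed η-α semimonotone mappings, and Kutbi and Sintunavarat [4, Theorems 21 and 22] passed to weakly relaxed ones. For later work, see Chen and Cho [5] and Kasyanov's recent study [6] of completely continuous perturbations.

Complete continuity cannot always be replaced by weak continuity. Frasca and Villani [7] found continuous affine operators whose variational inequalities on balls of an infinite-dimensional Hilbert space have no solution (see also [8]). Ernst and Théra [9] characterized the linear operators on a Hilbert space whose inequalities are solvable on all bounded closed convex sets. These results do not say which sets, or which Banach spaces, permit the replacement.

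In this paper we answer that question. Let $K\subset E^{**}$ be weak\* compact and convex, and let $\tau$ be a locally convex topology on $E^*$ at least as fine as the weak topology. For kernels $\eta$ with values in $\operatorname{span}K$, the topology $\tau$ can replace the norm topology in [4, Theorem 21] if and only if $\tau$-null sequences converge uniformly on $K$ (Theorem 16). This leads to characterizations of the Dunford-Pettis and Schur properties (Corollary 17 and Theorem 20). We also treat the coercive problem on a whole reflexive space (Theorem 21) and the hypothesis on $\alpha$ (Theorem 22).

The existence proof follows the KKM argument of [4, Theorem 12], with a new lemma that allows $\eta$ to be unbounded. The main contribution is the construction of counterexamples on arbitrary sets that fail the criterion. The idea of pushing a solution away along a ray comes from the fixed-point-free mappings of Klee [10] and of Lin and Sternfeld [11]. Here it has to be carried out without losing weak continuity.

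## 2. Preliminaries

Throughout, $E$ is a real Banach space, regarded as a subspace of $E^{**}$, and $K\subset E^{**}$ is nonempty and convex. We write $\langle a,x\rangle$ for the pairing of $a\in E^*$ with $x\in E^{**}$. The weak\* topology is $\sigma(E^{**},E^*)$, and $w$ denotes the weak topology $\sigma(E^*,E^{**})$ of $E^*$. Lipschitz conditions refer to the norms. Classical theorems of Banach space theory that we quote by name can be found in [12].

Given $A:K\times K\to E^*$, $\eta:K\times K\to E^{**}$, and a proper function $f:K\to\mathbb R\cup\{\infty\}$, we consider the problem

$$\text{find }u\in\operatorname{dom}f\text{ such that }\ \langle A(u,u),\eta(v,u)\rangle+f(v)-f(u)\ge0,\quad\forall v\in K. \tag{1}$$

The choice $A(u,v)=Tu$, $\eta(x,y)=x-y$, $f=0$ gives the classical problem

$$\text{find }u\in K\text{ such that }\ \langle Tu,v-u\rangle\ge0,\quad\forall v\in K. \tag{2}$$

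*Definition 1* (see [4]). A mapping $T:K\to E^*$ is *η-hemicontinuous* if $t\mapsto\langle T(x+t(y-x)),\eta(y,x)\rangle$ is continuous at $0^+$ for all $x,y\in K$. It is *weakly relaxed η-α monotone* if

$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\quad\forall x,y\in K, \tag{3}$$

where $\alpha:E^{**}\to\mathbb R$ satisfies $\alpha(tx)\to0$ and $\frac{d}{dt}\alpha(tx)\to0$ as $t\to0^+$, for every $x$. By L'Hôpital's rule, $\alpha(tx)/t\to0$.

*Definition 2.* A locally convex topology $\tau$ on $E^*$ is *admissible for $K$* if it contains $w$, or if $K\subset E$ and it contains $\sigma(E^*,E)$. A set $L\subset E^{**}$ is *τ-limited* if every $\tau$-null sequence tends to zero uniformly on $L$.

*Remark 3.* For admissible $\tau$, every $\tau$-null sequence is bounded and tends to zero pointwise on $K$. For the norm topology, all bounded sets are $\tau$-limited. Among subsets of $E$, the cases $\tau=\sigma(E^*,E)$ and $\tau=w$ give the limited sets [13] and the Dunford-Pettis sets [14], respectively.

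*Definition 4.* A mapping $A:K\times K\to E^*$ is *weakly relaxed η-α τ-semimonotone* if

(i) $A(u,\cdot)$ is weakly relaxed η-α monotone for each $u\in K$, with the same $\eta$ and $\alpha$;

(ii) $A(\cdot,v)$ is weak\*-to-$\tau$ continuous on bounded subsets of $K$ for each $v\in K$.

For bounded $K$ and the norm topology, this is [4, Definition 19].

*Remark 5.* We read [4, Section 4] with $A$ valued in $E^*$ and $\eta$ valued in $E^{**}$. We also read the closedness of $K$, and the lower semicontinuity of $f$ and of $\langle A(\cdot,\cdot),\eta(x,y)\rangle$ in $x$, in the weak\* sense. This changes nothing in reflexive spaces. In nonreflexive spaces the norm reading is false: take for $K$ the unit ball of $E$, and for $T$ in (2) a constant functional that does not attain its norm (James's theorem).

**Lemma 6** (see [15]). *Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $G(v)$, $v\in D$, be compact sets with $\operatorname{co}\{v_1,\dots,v_n\}\subset\bigcup_iG(v_i)$ for all $v_1,\dots,v_n\in D$. Then $\bigcap_{v\in D}G(v)\ne\emptyset$.*

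**Lemma 7** (see [12]). *Let $W$ be a nonempty weakly compact subset of a Banach space $X$.*

(a) *Every point in the weak closure of a subset of $W$ is the weak limit of a sequence from that subset. Hence sequentially continuous mappings on $(W,\text{weak})$ are continuous.*

(b) *If $W$ is convex, it is dentable: for every $\theta>0$, there are $\lambda\in X^*$ and $\kappa>0$ such that $\{x\in W:\lambda(x)\le\min_W\lambda+\kappa\}$ has diameter at most $\theta$.*

## 3. Variational-Like Inequalities with τ-Semimonotone Mappings

The existence proof needs a passage to the limit in $\langle A(u_\beta,v),\eta(u_\beta,v)\rangle$. This is routine when $A(u_\beta,v)$ converges uniformly on the values of $\eta$. However, $\eta$ is not assumed bounded here or in [4]. The following lemma, proved by a category argument of Osgood type, removes the difficulty.

**Lemma 8.** *Let $K$ be weak\* compact, and let $K=\bigcup_{N\ge1}K_N$ with arbitrary sets $K_N$. Let $\varphi_\beta,\varphi:K\to\mathbb R$ be convex and weak\* lower semicontinuous, and suppose that the net $(\varphi_\beta)$ converges to $\varphi$ uniformly on each $K_N$. If $x_\beta\to x$ weak\* in $K$, then $\liminf_\beta\varphi_\beta(x_\beta)\ge\varphi(x)$.*

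*Proof.* Call a set $(1-t)y+tK$, with $y\in K$ and $0<t\le1$, a *cell*. It is weak\* compact and convex, and it contains $y$. If $C$ is a cell, so is $(1-t)y+tC$.

*Step 1. If $K=\bigcup_NS_N$, then every cell contains a cell $C$ such that, for some $N$, the set $S_N$ meets all cells contained in $C$.* Otherwise there are nested cells $C_N$ with $C_N\cap S_N=\emptyset$, and a common point of them belongs to no $S_N$.

In particular, $S_N\cap C$ is norm dense in $C$. Taking sublevel sets for the $S_N$, we see that a real-valued lower semicontinuous function is bounded above on some cell inside any given cell.

*Step 2. Every cell contains a cell on which $\varphi_\beta\to\varphi$ uniformly.* Take $C$ and $N$ from Step 1, applied to the sets $K_N$. Fix $\beta$ and $y\in C$, and choose a cell $C'\subset C$ on which both $\varphi$ and $\varphi_\beta$ are bounded above. For $0<t<1$, pick
$$y_t\in K_N\cap\big((1-t)y+tC'\big).$$
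As $t\to0^+$, we have $y_t\to y$ in norm. Convexity gives $\limsup\varphi(y_t)\le\varphi(y)$, so $\varphi(y_t)\to\varphi(y)$ by lower semicontinuity. The same holds for $\varphi_\beta$. Hence $|\varphi_\beta(y)-\varphi(y)|\le\sup_{K_N}|\varphi_\beta-\varphi|$.

*Step 3.* We may assume that $x=0$ and $\varphi(0)=0$. Suppose that $\varphi_\beta(x_\beta)\le-4\delta<0$ along a subnet. Take a cell $C_0$ on which $\varphi$ is bounded above. For small $r>0$, every $y$ in the cell $rC_0$ satisfies

$$2y\in K,\qquad\varphi(2y)\le\delta,\qquad\varphi(y)\ge-\delta. \tag{4}$$

By Step 2, the convergence is uniform on a cell $(1-t)y+tK\subset rC_0$, and this $y$ satisfies (4). Therefore
$$\varphi((1-t)y)\le\liminf_\beta\varphi_\beta\big((1-t)y+tx_\beta\big)\le(1-t)\varphi(y)-4t\delta.$$
On the other hand, convexity and (4) give
$$\varphi((1-t)y)\ge(1+t)\varphi(y)-t\varphi(2y)\ge(1-t)\varphi(y)-3t\delta,$$
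which is a contradiction. □

**Theorem 9.** *Let $K$ be weak\* compact and let $\tau$ be admissible for $K$. Let $A$ be weakly relaxed η-α τ-semimonotone, and let $f$ be proper, convex, and weak\* lower semicontinuous. Assume that*

(a) *$\eta(x,y)+\eta(y,x)=0$ for all $x,y\in K$;*

(b) *$x\mapsto\langle A(u,v),\eta(x,y)\rangle$ is convex and weak\* lower semicontinuous for all $u,v,y\in K$;*

(c) *$A(u,\cdot)$ is η-hemicontinuous for each $u\in K$;*

(d) *the restriction of $\alpha$ to $K-K$ is weak\* lower semicontinuous;*

(e) *for each $v\in K$, the set $\eta(K,v)$ is covered by countably many τ-limited sets.*

*Then problem* (1) *has a solution.*

*Proof.* Fix $v\in K$ and a $\tau$-limited set $L$. We first show that $A(\cdot,v)$ is continuous into the topology $\tau_L$ of uniform convergence on $L$.

If $K\subset E$, then $K$ is weakly compact and $A(\cdot,v)$ is sequentially continuous into $\tau_L$, so Lemma 7(a) applies. If $\tau\supset w$, then $\tau$ and $w$ agree on the $\tau$-compact set $W=A(K,v)$. The identity from $(W,w)$ to $(W,\tau_L)$ is then sequentially continuous, and Lemma 7(a) applies again.

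Now let $u_\beta\to u$ weak\*. By (e), Lemma 8 applies to $\varphi_\beta=\langle A(u_\beta,v),\eta(\cdot,v)\rangle$ and $\varphi=\langle A(u,v),\eta(\cdot,v)\rangle$. Hence $u\mapsto\langle A(u,v),\eta(u,v)\rangle$ is weak\* lower semicontinuous. By (a) and (d), the sets

$$G(v)=\{u\in K:\langle A(u,v),\eta(v,u)\rangle+f(v)-f(u)\ge\alpha(v-u)\},\qquad v\in\operatorname{dom}f, \tag{5}$$

are weak\* compact.

Let $u=\sum_it_iv_i$ be a convex combination of points of $\operatorname{dom}f$. The convex function $v\mapsto\langle A(u,u),\eta(v,u)\rangle+f(v)-f(u)$ vanishes at $u$, so it is nonnegative at some $v_i$. Then (3) gives $u\in G(v_i)$. By Lemma 6, there is a point $u$ common to all the sets (5), and $f(u)<\infty$.

For $v\in\operatorname{dom}f$ and $0<t<1$, put $v_t=u+t(v-u)$. From $u\in G(v_t)$ and convexity,
$$\alpha(t(v-u))\le t\big[\langle A(u,v_t),\eta(v,u)\rangle+f(v)-f(u)\big].$$
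Divide by $t$ and let $t\to0^+$. By (c), $u$ solves (1). □

**Corollary 10.** *If $\tau$ is the norm topology, Theorem 9 holds without condition* (e).

*Proof.* The space $E^{**}$ is a countable union of balls. □

We turn to unbounded sets.

**Theorem 11.** *Let $K$ be weak\* closed and unbounded, and let the other hypotheses of Theorem 9 hold. Assume that there is $u_0\in\operatorname{dom}f$ such that*

$$\langle A(u,u),\eta(u,u_0)\rangle+f(u)-f(u_0)>0 \tag{6}$$

*for all $u\in K$ of sufficiently large norm. Then problem* (1) *has a solution.*

*Proof.* Choose $r>\|u_0\|$ such that (6) holds for $\|u\|\ge r$. Theorem 9 gives a solution $u$ on $\{x\in K:\|x\|\le r\}$. Testing with $u_0$ and using (a), we get $\|u\|<r$. Thus the convex function $v\mapsto\langle A(u,u),\eta(v,u)\rangle+f(v)$ has a local minimum on $K$ at $u$, and hence a global one. □

*Remark 12.* If $\alpha$ in Definition 1 is convex, then $\alpha(0)=0$ and $\alpha(x)\ge\alpha(tx)/t\to0$, so $\alpha$ may be replaced by $0$. Finite-dimensional continuity implies (c). Hence Corollary 10 and Theorem 11 contain [4, Theorems 21 and 22], read as in Remark 5. Lemma 8 also justifies the step from (51) to (52) in [4] when $\eta$ is unbounded.

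## 4. Variational Inequalities without Approximate Solutions

For $T:C\to E^*$, put
$$\operatorname{gap}_C(T)=\inf_{x\in C}\ \sup_{y\in C}\ \langle Tx,x-y\rangle.$$
If this number is positive, we say that (2) has no approximate solutions on $C$. In particular, it then has no solution.

In this section we work under the following hypothesis.

**(H)** $\tau$ is a locally convex topology on $E^*$, and $(b_n)$ is a bounded $\tau$-null sequence with norm closed linear span $Y$. The set $C\subset E^{**}$ is bounded, convex, and $\sigma(E^{**},Y)$-compact. The sequence $(b_n)$ tends to zero on $C$ pointwise but not uniformly.

By Remark 3, (H) holds with $C=K$ and a suitable sequence whenever $K$ is weak\* compact, $\tau$ is admissible, and $K$ is not $\tau$-limited. The space $Y$ stays fixed when we pass to subsequences.

**Lemma 13.** *Assume* (H). *After passing to a subsequence, changing signs, and multiplying all $b_n$ by one constant, we can find $\ell\in Y$, points $z,y_n\in C$, and $0<\varepsilon\le1/10$ such that the functions*
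$$d(x)=\langle\ell,x-z\rangle,\qquad\xi_n(x)=\langle b_n,x-z\rangle$$
*satisfy, for all $x\in C$ and all $n$,*

$$0\le\varepsilon d(x)\le\tfrac1{10},\qquad\xi_n(y_n)\ge1,\qquad|\xi_n(x)|\le\tfrac1{10}\ \text{ if }d(x)\le5. \tag{7}$$

*Given $\gamma>0$, a further subsequence, with $\ell,z,\varepsilon$ unchanged, also satisfies*

$$\sum_{k\ne n}|\xi_k(y_n)|\le\gamma,\quad\forall n. \tag{8}$$

*Proof.* We may arrange that $\langle b_n,y_n\rangle\ge2$ with $y_n\in C$. The mapping $Qx=(\langle b_n,x\rangle)_n$ sends $C$ into $c_0$. It is continuous from $\sigma(E^{**},Y)$ to the weak topology, because $\sum_n\lambda_nb_n\in Y$ for every $\lambda\in\ell^1$. Hence $Q(C)$ is weakly compact and convex.

Take $\lambda\in\ell^1$ from Lemma 7(b) with $\theta=1/10$, scaled so that $\kappa=5$. Put $\ell=\sum_n\lambda_nb_n$, and let $z$ minimize $\ell$ on $C$. Then (7) holds for small $\varepsilon$, after finitely many terms are discarded.

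Let $y\in C$ be a $\sigma(E^{**},Y)$-cluster point of $(y_n)$. Choose $n_1<n_2<\cdots$ so that, for all $i$ and all $j<i$,
$$|\xi_{n_i}(y)|<\gamma2^{-i},\qquad|\xi_{n_i}(y_{n_j})|<\gamma2^{-i},\qquad|\xi_{n_j}(y_{n_i})|<\gamma2^{-j}.$$
At stage $i$, the first two requirements hold for all large indices. The third holds for infinitely many indices, since $y$ is a cluster point. This gives (8). □

Put $\chi(r)=\min\{1,\max\{0,r\}\}$. For $t\in[n,n+1]$, $n\ge1$, put
$$b(t)=(n+1-t)b_n+(t-n)b_{n+1},\qquad\xi(t,x)=\langle b(t),x-z\rangle.$$
Let $N$ be an integer nearest to $t$. For $x\in C$ with $d(x)\le5$, (7) and (8) give

$$\langle\varepsilon\ell-b(t),x-y_N\rangle\ge-\tfrac1{10}+\big(\tfrac12-\gamma\big)-\tfrac1{10}=\tfrac3{10}-\gamma. \tag{9}$$

In both constructions below, every $x\in C$ will violate the variational inequality either at some $y_N$, through (9), or at $z$.

**Theorem 14.** *Assume* (H). *There is a mapping $T:E^{**}\to Y$ with bounded range such that*

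(a) *$T$ is continuous from $\sigma(E^{**},Y)$ to $\tau$;*

(b) *$T$ is Lipschitz near every $x$ with $\langle b_n,x\rangle\to0$, and in particular near every point of $C$;*

(c) $\operatorname{gap}_C(T)>0$.

*Proof.* Apply Lemma 13 with $\gamma=1/10$. If $d(x)\ge3$, put $Tx=\varepsilon\ell$. If $d(x)<3$, put

$$\begin{gathered}Tx=\varepsilon\ell-s(x)\,b(t(x)),\qquad t(x)=\max\Big\{1,\frac1{3-d(x)}\Big\},\\ s(x)=\max\Big\{\chi(2-d(x)),\ \chi\Big(\frac4\varepsilon\,\xi(t(x),x)-1\Big)\Big\}.\end{gathered} \tag{10}$$

Near a point with $d(x)\ne3$, the mapping $T$ is a Lipschitz function of finitely many functionals from $Y$, with values in a finite-dimensional space. So (a) and (b) hold there.

Let $d(x)=3$. As $x'\to x$ in $\sigma(E^{**},Y)$ with $d(x')<3$, we have $t(x')\to\infty$. Hence $s(x')b(t(x'))\to0$ in $\tau$, which proves (a). Suppose also that $\langle b_n,x\rangle\to0$. Then $\xi(t(x'),x')\le\varepsilon/4$ and $d(x')>2$ for all such $x'$ close enough to $x$ in norm. Thus $T=\varepsilon\ell$ near $x$, which proves (b).

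For (c), let $x\in C$. There are three cases.

- If $d(x)\ge3$, then $\langle Tx,x-z\rangle\ge3\varepsilon$.
- If $d(x)<3$ and $s(x)=1$, then (9) gives $\langle Tx,x-y_N\rangle\ge1/5$.
- If $d(x)<3$ and $s(x)<1$, then $d(x)>1$ and $\xi(t(x),x)<\varepsilon/2$. Hence $\langle Tx,x-z\rangle=\varepsilon d(x)-s(x)\xi(t(x),x)\ge\varepsilon/2$.

Therefore $\operatorname{gap}_C(T)\ge\varepsilon/2$. □

Formula (10) gives no global Lipschitz bound, because $t(x)$ runs through a whole ray across a slab of finite width. To obtain such a bound, we let $t(x)$ move only near the first index at which $\xi_n(x)$ is large, and we penalize the earlier coordinates.

**Theorem 15.** *Assume* (H), *and suppose that*

$$\sup_{x\in C}\#\{n:|\langle b_n,x\rangle|\ge\theta\}<\infty,\quad\forall\theta>0. \tag{11}$$

*Then there is a Lipschitz, weak\*-to-τ continuous mapping $T:C\to E^*$ with $\operatorname{gap}_C(T)>0$.*

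*Proof.* Take $\ell,z,\varepsilon$ from Lemma 13 and put
$$\delta=\frac{\varepsilon}{14},\qquad B=\sup_n\sup_C|\xi_n|,\qquad\Lambda=\frac B{2\delta}.$$
Then pass to a subsequence satisfying (8) with $\gamma=1/(10(1+\Lambda))$. Let $\rho_j(r)=\chi(r/\delta-j)$. This function equals $0$ for $r\le j\delta$ and $1$ for $r\ge(j+1)\delta$. Every $\rho_j\circ\xi_k$ is weak\* continuous and $L$-Lipschitz, where $L=\sup_k\|b_k\|/\delta$.

*Step 1: the first large index.* With empty maxima equal to zero, define on $C$
$$\omega_n=\min\Big\{\rho_6(\xi_n),\ 1-\max_{k\le n-3}\rho_2(\xi_k)\Big\},\qquad\omega=\sup_n\omega_n.$$
The function $\omega$ is $L$-Lipschitz. On $\Omega=\{\omega>0\}$, define
$$\nu=1+\sum_{m\ge1}\Big(1-\max_{k\le m}\rho_4(\xi_k)\Big).$$
On the relatively weak\* open set $\{\omega_n>0\}$, the terms with $m\ge n$ vanish and those with $m\le n-3$ equal $1$. Hence

$$\omega_n(x)>0\ \Longrightarrow\ n-2\le\nu(x)\le n. \tag{12}$$

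It also follows that $\nu$ is weak\* continuous and locally $2L$-Lipschitz on $\Omega$.

For a bounded function $g$ on $[1,\infty)\times C$, put $\hat g(x)=\omega(x)g(\nu(x),x)$ on $\Omega$ and $\hat g=0$ elsewhere. We need two facts.

(F1) *If $g$ is Lipschitz, so is $\hat g$.* If the segment $[x,x']$ lies in $\Omega$, then $|\nu(x)-\nu(x')|\le2L\|x-x'\|$. Otherwise the segment contains a zero of $\omega$, and $\omega(x)+\omega(x')\le L\|x-x'\|$. Both cases give a uniform Lipschitz estimate.

(F2) *If $g$ is real-valued, is continuous when $C$ has the weak\* topology, and vanishes on $[r_0,\infty)\times C$, then $\hat g$ is weak\* continuous.* By (12), $\hat g$ is unchanged if the factor $\omega$ is replaced by $\max_{n\le r_0+2}\omega_n$. This factor is continuous. The other factor is bounded, and it is continuous wherever the first is nonzero.

*Step 2: the mapping.* Define $s(x)\in[0,1]$ and $t(x)\ge1$ by

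$$\begin{aligned}&t=1,&&s=\max\{\chi(2-d),\ \omega\chi(5-\nu)\}&&\text{if }d\le2,\\&t=\max\{1,\ \nu-4+8\chi(d-3)\},&&s=\omega\min\big\{\chi(5-d),\ \max\{\chi(5-\nu),\chi(d-2)\}\big\}&&\text{if }d>2.\end{aligned} \tag{13}$$

Outside $\Omega$, products containing $\omega$ are zero and $t=1$. Put
$$P(x)=\Lambda\sum_k\rho_1(\xi_k(x))\,b_k,\qquad U(t,x)=b(t)+\Lambda\sum_k\chi(k+2-t)\,\rho_1(\xi_k(x))\,b_k,$$
$$Tx=\varepsilon\ell+P(x)-s(x)\,U(t(x),x).$$
By (11), these sums have a uniformly bounded number of nonzero terms. Hence $P$ and $U$ are bounded and Lipschitz.

By (F1), each line of (13), used on all of $C$, makes $sU(t,\cdot)$ Lipschitz. Where $d=2$, both lines give $\omega\chi(5-\nu)U(1,\cdot)$. Since $C$ is convex, $T$ is Lipschitz.

The coefficient of $b_k$ in $U(t,x)$ vanishes for $t\ge k+2$. In the second line of (13), this happens whenever $\nu\ge k+6$. Apply (F2) to $\omega\chi(5-\nu)$ for the first line, and to the coefficient of $b_k$ in $sU$ for the second. We obtain $Tx=\varepsilon\ell+\sum_kc_k(x)b_k$, where each $c_k$ is weak\* continuous, each sum is finite, and $\sum_k|c_k(x)|$ is bounded on $C$. Since $b_k\to0$ in the locally convex topology $\tau$, the tails of this sum tend to zero in $\tau$ uniformly on $C$. Thus $T$ is weak\*-to-$\tau$ continuous.

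*Step 3: the gap.* Fix $x\in C$ and write
$$Tx=\varepsilon\ell-s\,b(t)+\Lambda\sum_kp_kb_k,\qquad p_k=\big(1-s\chi(k+2-t)\big)\rho_1(\xi_k(x)).$$
Here $0\le p_k\le1$ and $p_k\xi_k(x)\ge0$.

Suppose that $s=1$. Then $d(x)\le4$, and $p_N=0$ for an integer $N$ nearest to $t$. By (8) and (9),
$$\langle Tx,x-y_N\rangle\ge\tfrac3{10}-\gamma-\Lambda\gamma=\tfrac15.$$

Suppose that $s<1$. Then $d(x)>1$, and

$$\langle Tx,x-z\rangle\ge\varepsilon-s\,\xi(t,x)+\Lambda\sum_kp_k\xi_k(x). \tag{14}$$

If $\xi(t,x)\le7\delta$, the right side is at least $\varepsilon/2$. If $\xi_k(x)\ge2\delta$ for some $k\le t-2$, then $p_k=1$, and the right side is at least $\varepsilon-B+2\delta\Lambda=\varepsilon$.

It remains to exclude the case in which $\xi(t,x)>7\delta$ and $\xi_k(x)<2\delta$ for all $k\le t-2$. In that case, some $n$ with $|n-t|<1$ has $\xi_n(x)>7\delta$. Every $k\le n-3$ satisfies $k<t-2$, so $\omega_n(x)=1$. By (12),
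$$\omega(x)=1,\qquad\nu(x)-1<t<\nu(x)+3.$$
We compare this with (13).

- If $d(x)\le3$, then $t$ equals $1$ or $\nu(x)-4$. Hence $t=1$ and $\nu(x)<2$, which gives $s=1$.
- If $3\le d(x)\le4$, then $s=\omega(x)=1$.
- If $d(x)\ge4$, then $t=\nu(x)+4$.

Each alternative is a contradiction. Therefore $\operatorname{gap}_C(T)\ge\varepsilon/2$. □

## 5. Sharpness of the Conditions on $A$, $\eta$, and $\alpha$

We can now prove the main result.

**Theorem 16.** *Let $K\subset E^{**}$ be nonempty, weak\* compact, and convex, and let $\tau$ be admissible for $K$. The following statements are equivalent:*

(i) *$K$ is τ-limited;*

(ii) *problem* (1) *has a solution whenever $\eta$ takes values in $\operatorname{span}K$ and the hypotheses of Theorem 9 other than* (e) *hold;*

(iii) *$\operatorname{gap}_K(T)=0$ for every bounded, locally Lipschitz, weak\*-to-τ continuous mapping $T:K\to E^*$.*

*Proof.* If (i) holds, then $\operatorname{span}K$ is the union of the $\tau$-limited sets
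$$\Big\{\sum_{i=1}^m\lambda_ix_i:\ m\ge1,\ x_i\in K,\ \sum_i|\lambda_i|\le N\Big\},\qquad N\ge1.$$
So (ii) follows from Theorem 9. To get (iii) from (ii), take $A(u,v)=Tu$, $\eta(x,y)=x-y$, and $\alpha=f=0$. If (i) fails, then (H) holds with $C=K$, and Theorem 14 contradicts (iii). □

Recall that $E$ has the *Dunford-Pettis property* if $\langle b_n,x_n\rangle\to0$ for all weakly null sequences $(b_n)$ in $E^*$ and $(x_n)$ in $E$. The spaces $L^1[0,1]$ and $C[0,1]$ have this property.

**Corollary 17.** *Let $\tau=w$. The statements of Theorem 16 hold for all nonempty weakly compact convex sets $K\subset E$ if and only if $E$ has the Dunford-Pettis property.*

*Proof.* By the Eberlein-Šmulian theorem, the property says that all weakly compact subsets of $E$ are $w$-limited. By Krein's theorem, it is enough to consider convex ones. □

**Corollary 18.** *Let $K$ be a nonempty bounded closed convex subset of a reflexive space $E$, and let $\tau=w$. The statements of Theorem 16 hold if and only if $K$ is norm compact. If $E$ is superreflexive and $K$ is not norm compact, there is a Lipschitz, weak-to-weak continuous mapping $T:K\to E^*$ with $\operatorname{gap}_K(T)>0$.*

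*Proof.* Norm compact sets are $w$-limited. Conversely, if $K$ is $w$-limited, then the restriction operator $E^*\to C(K,\text{weak})$ is compact, by reflexivity. Its adjoint is compact and maps the Dirac measures onto $K$, so $K$ is norm compact.

For the last assertion, take a weakly null sequence with $\inf_n\sup_{x\in K}|\langle b_n,x\rangle|>0$, and pass to a basic subsequence. The space $E^*$ is superreflexive, and seminormalized basic sequences in such spaces have an upper $\ell^p$ estimate for some $p>1$ [16]. Thus $\|\sum_{n\in F}\pm b_n\|\le M(\#F)^{1/p}$ for a constant $M$ and all finite $F$. If $|\langle b_n,x\rangle|\ge\theta$ for all $n\in F$, then $\theta\,\#F\le M\|x\|(\#F)^{1/p}$. This gives (11), and Theorem 15 applies. □

*Remark 19.* Corollary 18 carries the phenomenon of [7] from Hilbert balls to all noncompact bounded closed convex sets in reflexive spaces. Affine examples do not exist in this generality. For $2<p<\infty$, every continuous affine mapping $\ell^p\to(\ell^p)^*$ is completely continuous on the unit ball by Pitt's theorem, so Corollary 10 gives a solution. We do not know whether (11) can be omitted from Theorem 15.

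The next theorem shows that $\operatorname{span}K$ cannot be replaced by its closure in Theorem 16. Recall that a space has the *Schur property* if its weakly null sequences are norm null.

**Theorem 20.** *Let $\tau=w$. The following statements are equivalent:*

(i) *$E^*$ has the Schur property;*

(ii) *Theorem 9 holds without condition* (e) *for all weak\* compact convex $K\subset E^{**}$;*

(iii) *Theorem 9 holds without condition* (e) *for all norm compact convex $K\subset E$ and all bounded $\eta$ with values in the norm closure of $\operatorname{span}K$.*

*Proof.* Under (i), all balls of $E^{**}$ are $w$-limited, so (e) is automatic and (ii) holds. Clearly (ii) implies (iii).

Suppose that (i) fails, and let $(b_n)$ be a normalized weakly null sequence in $E^*$. For each finite-dimensional $F\subset E^*$, we have $\operatorname{dist}(b_n,F)\ge1/3$ for large $n$. Otherwise a subsequence of approximants would converge to some $c\in F$ with $\|c\|\ge2/3$, while weak lower semicontinuity of the norm would give $\|c\|\le1/3$.

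The number $\operatorname{dist}(b_n,F)$ is the norm of $b_n$ on the annihilator of $F$ in $E$. After passing to a subsequence, we therefore find $e_n\in E$ with

$$\|e_n\|\le4,\qquad\langle b_n,e_n\rangle=1,\qquad\langle b_m,e_n\rangle=0\quad(m<n). \tag{15}$$

The set $\Sigma=\{\lambda\in\ell^1:\lambda_n\ge0,\ \sum_n\lambda_n\le1\}$ is compact for coordinatewise convergence. The affine mapping $J\lambda=\sum_n2^{-n}\lambda_ne_n$ is continuous from $\Sigma$ to the norm topology, and it is injective by (15). Put
$$K=J(\Sigma),\qquad h(J\lambda)=\sum_n\lambda_ne_n,\qquad\eta(x,y)=h(x)-h(y).$$
Then $K$ is norm compact and convex, and $h$ is bounded and affine with values in the closure of $\operatorname{span}K$.

By (15), $\langle b_m,h(J\lambda)\rangle$ depends only on $\lambda_1,\dots,\lambda_m$. Hence $\langle a,h(\cdot)\rangle$ is continuous on $K$ for every $a$ in the closed span $Y$ of $(b_n)$. It follows that (H) holds for $C=h(K)$, which contains every $e_n$.

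Take $T$ from Theorem 14, and put $A(u,v)=T(h(u))$ and $\alpha=f=0$. Since $T$ has values in $Y$, all hypotheses of Theorem 9 other than (e) hold. But $\operatorname{gap}_C(T)>0$, so (1) has no solution, and (iii) fails. □

For example, in $L^1[0,1]$ weak continuity suffices on every weakly compact convex set when $\eta(x,y)=x-y$. For general $\eta$, it fails there even on a norm compact set.

Next we consider the whole space. On a separable reflexive space, coercive continuous monotone mappings are surjective, and so are coercive weakly continuous ones (for the latter, see [17]). This does not extend to sums of the two kinds, so [4, Theorem 22] fails under weak continuity even when $K=E$ and $f=0$.

**Theorem 21.** *Let $E$ be reflexive and infinite-dimensional. There are a continuous monotone mapping $S:E\to E^*$ and a locally Lipschitz, weak-to-weak continuous mapping $T:E\to E^*$ with bounded range such that $A(u,v)=Tu+Sv$ satisfies*
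$$\lim_{\|u\|\to\infty}\frac{\langle A(u,u),u\rangle}{\|u\|}=\infty,\qquad A(u,u)\ne0\quad\forall u\in E.$$

*Proof.* A reflexive space has an equivalent Fréchet differentiable norm [12], and we use such a norm. Its unit ball $C$ is not $w$-limited, by Corollary 18. Theorem 14 gives $T$ with $c=\operatorname{gap}_C(T)>0$ and $m=\sup_u\|Tu\|<\infty$.

Choose $0<r<1$ and $k>0$ with $m(1-r)<c$ and $k(1-r)>m$. Let $S$ be the derivative of the convex $C^1$ function $\frac k2\max\{0,\|v\|-r\}^2$. Then $S$ is continuous and monotone, and
$$\|Sv\|=k\max\{0,\|v\|-r\},\qquad\langle Sv,v\rangle=\|Sv\|\,\|v\|.$$
This proves coercivity.

Suppose that $Tu+Su=0$. Then $\|Su\|\le m$, so $u\in C$. For $y\in C$ we have $S(ry)=0$, and monotonicity gives $\langle Tu,u-ry\rangle\le0$. Hence $\langle Tu,u-y\rangle\le m(1-r)<c$ for all $y\in C$, contrary to the definition of $c$. □

Finally, [4, Theorem 12] asks only that $\alpha$ be weakly lower semicontinuous, whereas [4, Theorem 21] asks for convexity. We determine when the former hypothesis can be used in the latter theorem. Here "weakly" refers to $\sigma(E^{**},E^{***})$.

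**Theorem 22.** *Let $K\subset E^{**}$ be nonempty, weak\* compact, and convex. Corollary 10 remains true on $K$ with condition* (d) *replaced by weak lower semicontinuity of $\alpha$ if and only if $K$ is weakly compact. If $K$ is not weakly compact, there are $\phi\in E^{***}$ and a Lipschitz mapping $T:K\to E^*$ such that* (2) *has no solution and*

$$\langle Tx-Ty,x-y\rangle\ge-\phi(x-y)^2,\quad\forall x,y\in K. \tag{16}$$

*In particular, the replacement is valid for all $K$ if and only if $E$ is reflexive.*

*Proof.* If $K$ is weakly compact, the weak and weak\* topologies agree on $K-K$, so (d) follows from weak lower semicontinuity.

Suppose that $K$ is not weakly compact, and let $R:E^*\to C(K,\text{weak}^*)$ be the restriction operator. Since $R^*$ maps the Dirac measures onto $K$, Gantmacher's theorem shows that $R$ is not weakly compact. By the Eberlein-Šmulian theorem, $R|_Z$ is not weakly compact for some closed separable subspace $Z\subset E^*$.

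Let $q:E^{**}\to Z^*$ be restriction. Taking barycenters, we see that $(R|_Z)^*$ maps the unit ball into $[0,1]q(K)-[0,1]q(K)$. Hence $q(K)$ is not weakly compact. It is weak\* compact and metrizable, so some $\Phi\in Z^{**}$ is not weak\* sequentially continuous on it. For a suitable multiple $\phi$ of $\Phi\circ q$, we obtain $x_0,x_1,\ldots\in K$ with
$$qx_n\to qx_0\ \text{ in }\sigma(Z^*,Z),\qquad\phi(x_n-x_0)\ge1\quad(n\ge1).$$

Let $(a_k)_{k\ge1}$ be dense in the unit ball of $Z$, and put
$$Mx=\sum_k2^{-k}\langle a_k,x\rangle a_k,\qquad|x|_M=\langle Mx,x\rangle^{1/2}.$$
This is a Hilbertian seminorm with $\|Mx\|\le|x|_M\le\|x\|$, and $|x|_M=0$ implies $\phi(x)=0$. Since $|x_n-x_0|_M\to0$, we may assume that $|x_n-x_0|_M\le2^{-n}$.

Define $\pi:[0,1]\to K$ by $\pi(0)=x_0$, $\pi(2^{1-n})=x_n$, and affine interpolation. Then $\pi$ is $2$-Lipschitz for $|\cdot|_M$, and $\phi(\pi(t)-x_0)\ge1$ for $t>0$. Put
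$$Fx=\pi\big(\chi(1-\phi(x-x_0))\big),\qquad Tx=M(x-Fx).$$
We have $|Fx-Fy|_M\le2|\phi(x-y)|$. Hence $T$ is Lipschitz, and
$$\langle Tx-Ty,x-y\rangle\ge|x-y|_M^2-2|\phi(x-y)|\,|x-y|_M\ge-\phi(x-y)^2.$$

If $u$ solves (2), then $0\le\langle Tu,Fu-u\rangle=-|u-Fu|_M^2$, and so $\phi(u-x_0)=\phi(Fu-x_0)$. If the left side is at least $1$, then $Fu=x_0$ and the right side is $0$. If the left side is less than $1$, the right side is at least $1$. Thus (2) has no solution.

The function $\alpha=-\phi^2$ is weakly continuous and homogeneous of degree two. Therefore $A(u,v)=Tv$, with $\eta(x,y)=x-y$ and $f=0$, is the required counterexample. The last assertion follows because the unit ball of $E^{**}$ is weakly compact exactly when $E$ is reflexive. □

*Remark 23.* Every counterexample in this paper has $\alpha=0$ or $\alpha$ homogeneous of degree two. The same limits therefore apply to the relaxed η-α semimonotone mappings of Fang and Huang [3].
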